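\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Synthesizing Dissipative Neural Network Controllers:\\
A Short Proof and a Correction of the LMI Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Junnarkar, Arcak, and Seiler, which equates the
existence of a neural network controller having a quadratic dissipativity
certificate with the feasibility of a linear matrix inequality (LMI) and a strict
coupling inequality. We work under the hypotheses of that theorem. First, we give
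a short proof in which the coupling matrix is itself the storage matrix and the
controller comes from one linear equation. It yields sufficiency exactly as
stated, and necessity for certificates whose plant--controller block is
invertible, which can always be arranged if the dissipation inequality is strict.
Second, we show that unrestricted necessity is false as stated: it fails for
passivity of a single integrator. Finally, we replace the coupling inequality by
another LMI, for which the same argument gives an equivalence with no
invertibility or strictness assumption.
\end{abstract}

\section{Introduction}

Training a neural network controller under a closed-loop guarantee is much easier
when the certified controllers have a convex description. \citet{JAS} give such a
description for recurrent implicit networks in feedback with an uncertain linear
time-invariant (LTI) plant. Their main theorem, in Section~4.2 of their paper,
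asserts that a certified controller of the plant's order exists if and only if a
linear matrix inequality (LMI) has a solution with a positive definite coupling
matrix. Results of this type are usually proved in one of two ways.

One approach eliminates the controller with the projection lemma \citep{GA,IS}.
It yields conditions on two matrices $R$ and $S$, and relates the controller order
to the rank of $I-RS$. The controller variables are then absent from the LMI.

The other approach keeps them through a nonlinear change of variables
\citep{SGC,MOS}, and is the one taken by \citet{JAS}. One assembles the closed-loop
matrices, applies a congruence, expands the block products, and substitutes new
variables. For the converse, one factors $I-RS$, rebuilds the storage matrix, and
inverts the substitution. Normalizing the controller coordinates, as in
\citet{MOS} and recently in \citet{SJ} and \citet{Lee}, avoids the factorization
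but retains the substitution and its inverse.

The change of variables degenerates when the plant--controller block of the
storage matrix is singular. With strict inequalities a perturbation removes this
case \citep{SGC,KJL}. With non-strict ones it is a known difficulty in filtering
and in optimal control \citep{USPZT,ZPT}. The dissipation inequality of
\citet{JAS} is non-strict.

In this paper, we treat both matrix inequalities as scalar inequalities and split
the plant state as $x_p=Ra+b$, where $a$ is the controller state and $b$ is an
estimation error. In the coordinates $(a,b)$, the coupling matrix is a storage
matrix and the LMI is its dissipation inequality. This proves the sufficiency half
of the theorem in full. The necessity half cannot be proved as stated, because it
is false (Section~\ref{sec:integrator}). We prove it for exactly those
certificates whose coupling matrix is nonsingular, namely those with a
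plant--controller block of full row rank (Theorem~\ref{thm:main}). We then give a
corrected convex condition that covers all certificates
(Theorem~\ref{thm:exact}).

Compared to the change-of-variables proofs, normalized or not, ours forms no
closed-loop matrices, expands no congruence, and never writes down or inverts the
nonlinear substitution. It needs no factorization of $I-RS$ and no projection
lemma. The decision variables and the test vector in our necessity proof are those
of \citet{SGC}, as extended to networks by \citet{JAS}. The estimate-and-error
viewpoint is also classical: see \citet{DGKF}, and \citet{HR}, who derive
$L_2$-gain LMIs from an observer form. Our contributions are the short route from
that viewpoint to the present LMI, the counterexample, and the corrected
condition.

Section~\ref{sec:setup} fixes the models, and Section~\ref{sec:cert} defines
certificates. Section~\ref{sec:synth} states the LMI and proves the theorems.
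Section~\ref{sec:examples} shows by example that neither the strict nor the
non-strict coupling inequality gives an equivalence in general.

\subsection{Notation}
A list of vectors in parentheses, such as $(a,b)$, stands for the stacked column.
We write $\ran$ and $\ker$ for range and kernel, and $|\cdot|$ for the Euclidean
norm. Except in the proof of Lemma~\ref{lem:diss}, a dotted variable abbreviates
the right-hand side of its state equation, so the arguments are purely algebraic.

\section{Problem Setup}\label{sec:setup}

The setting is that of \citet[Section~4]{JAS}. We collect the uncertainty output
$w_p$ and the disturbance $d$ in $\omega=(w_p,d)$, and write the plant as
\begin{equation}\label{eq:plant}
\dot x_p=Ax_p+B_\omega\omega+Bu,\qquad
y=Cx_p+D_\omega\omega,\qquad
(v_p,e)=E_xx_p+E_\omega\omega+E_uu,
\end{equation}
with $w_p=\Delta_p(v_p)$. Here $x_p\in\R^{n_p}$ is the state, $u$ the control, $y$
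the measurement, and $e$ the performance output.

\subsection{Neural Network Controller Model}
A controller of order $n_k$ has state $x_k\in\R^{n_k}$ and is specified by a real
matrix $\theta$:
\begin{equation}\label{eq:controller}
(\dot x_k,v_k,u)=\theta\,(x_k,w_k,y),\qquad w_k=\phi(v_k).
\end{equation}
The activation $\phi$ has a fixed width, acts entrywise, and lies in the sector
$[0,1]$. Hence $w_k^\top\Lambda(v_k-w_k)\ge0$ for every diagonal
$\Lambda\succ0$ when $w_k=\phi(v_k)$. The closed-loop state is $x=(x_p,x_k)$.

\subsection{Dissipativity and Integral Quadratic Constraints}
Symmetric matrices $X$ and $M$ are fixed throughout. The supply rate is
$s(d,e)=(d,e)^\top X(d,e)$. The loop is dissipative if some nonnegative function
of $x$ increases over each interval $[0,T]$ by at most $\int_0^Ts\,dt$
\citep{Willems}. The uncertainty obeys the static integral quadratic constraint
(IQC) $\int_0^T(v_p,w_p)^\top M(v_p,w_p)\,dt\ge0$ for all $T\ge0$ \citep{MR}.
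\citet{JAS} reduce their dynamic IQCs to this case before stating their theorem.
As they do, we assume $M_{vv}\succeq0$ and $X_{ee}\preceq0$, and write
\begin{equation}\label{eq:signs}
M_{vv}=L_M^\top L_M,\qquad X_{ee}=-L_X^\top L_X .
\end{equation}

\section{Dissipativity Certification}\label{sec:cert}

With $(v_p,e)$ given by \eqref{eq:plant}, let
\[
q(x_p,\omega,u)=(v_p,w_p)^\top M(v_p,w_p)-s(d,e).
\]
A \emph{certificate} for a controller consists of a matrix $P\succ0$ and a
diagonal matrix $\Lambda\succ0$ such that
\begin{equation}\label{eq:Q}
Q\triangleq 2x^\top P\dot x+2w_k^\top\Lambda(v_k-w_k)+q(x_p,\omega,u)\le0
\quad\text{for all }(x,\omega,w_k).
\end{equation}
In \eqref{eq:Q}, $w_p$ and $w_k$ are free vectors, and only the linear equations
in \eqref{eq:plant} and \eqref{eq:controller} are imposed. The matrix of the
quadratic form $Q$ is the one in inequality~(11) of \citet{JAS} for the closed
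loop, with their normalization $\lambda=1$.

\begin{lem}\label{lem:diss}
A well-posed closed loop with a certificate is dissipative.
\end{lem}
\begin{proof}
Integrate \eqref{eq:Q} along a trajectory. The sector term and the IQC term have
nonnegative integrals, so $x^\top Px$ increases by at most $\int_0^Ts\,dt$.
\end{proof}

Denote the first $n_p$ rows of $P$ by $[\,S\ \ U\,]$, where
$U\in\R^{n_p\times n_k}$. Borrowing a term from \citet{ZPT}, we call the
certificate \emph{nondegenerate} if $\rank U=n_p$.

\section{Controller Synthesis}\label{sec:synth}

We first write the synthesis LMI as a scalar inequality. We then pass between its
solutions and certified controllers, and lastly treat degenerate certificates.

\subsection{LMI Condition for Dissipativity}

The decision variables are $\hat\theta=(R,S,\Lambda,N)$, with $R,S$ symmetric of
size $n_p$ and $\Lambda$ diagonal. The matrix $N$ is unstructured and has the size
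of $\theta$ for $n_k=n_p$. The \emph{coupling matrix} is
\[
\Pi\triangleq\begin{bmatrix}R&I\\I&S\end{bmatrix}.
\]
For a vector $\zeta=(a,b,\omega,w_k)$ with $a,b\in\R^{n_p}$, set
\begin{equation}\label{eq:signals}
\sigma=(a,\,w_k,\,Cb+D_\omega\omega),\qquad
(\eta,\hat v,u)=N\sigma,\qquad
f=Ab+B_\omega\omega,\qquad
g=ARa+Bu,
\end{equation}
and
\begin{equation}\label{eq:Qhat}
\hat Q\triangleq 2a^\top(f+g)+2b^\top(Sf+\eta)
+2w_k^\top(\hat v-\Lambda w_k)+q(Ra+b,\omega,u).
\end{equation}
The vectors $\sigma$ and $f$ do not depend on $\hat\theta$. By \eqref{eq:signs},
the only part of $\hat Q$ that is not affine in $\hat\theta$ is therefore the
squared norm of $H\zeta\triangleq(L_Mv_p,L_Xe)$ inside $q$. So
$\hat Q=\zeta^\top\hat F\zeta+|H\zeta|^2$, where $\hat F=\hat F^\top$ and $H$ are
affine in $\hat\theta$. By a Schur complement, $\hat Q\le0$ for all $\zeta$ if and
only if
\begin{equation}\label{eq:lmi}
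\begin{bmatrix}\hat F&H^\top\\H&-I\end{bmatrix}\preceq0 .
\end{equation}
This is the LMI~(23) of \citet{JAS}; Appendix~\ref{app} matches the notation. Call
$\hat\theta$ \emph{feasible} if $R,S,\Lambda\succ0$ and \eqref{eq:lmi} holds. In
these terms, their theorem is the assertion
\begin{equation}\label{eq:claim}
\text{some controller of order $n_p$ has a certificate}
\iff
\text{some feasible $\hat\theta$ has $\Pi\succ0$}.
\end{equation}

\subsection{From the LMI to a Controller and Back}

All that we need from the plant is the following consequence of
\eqref{eq:plant} and \eqref{eq:signals}:
\begin{equation}\label{eq:split}
x_p=Ra+b\quad\Longrightarrow\quad
\dot x_p=f+g\quad\text{and}\quad\sigma=(a,\,w_k,\,y-CRa).
\end{equation}
In particular, a controller with state $a$ can compute $\sigma$.

\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:setup}, the following hold.
\begin{enumerate}
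\item[(a)] If $\hat\theta$ is feasible and $\Pi\succ0$, then some controller of
order $n_p$ has a nondegenerate certificate.
\item[(b)] A certificate $(P,\Lambda)$ for a controller of any order yields a
feasible $\hat\theta$ with $\Pi\succeq0$, in which $S$ and $R$ are the leading
blocks of $P$ and $P^{-1}$. Moreover, $\Pi\succ0$ if and only if the certificate
is nondegenerate.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Put $a=x_k$, $b=x_p-Rx_k$, and $z=(a,b)$. Define the controller, together with
an auxiliary vector $\beta$, by
\begin{equation}\label{eq:design}
(\eta,\Lambda v_k,u)=N\,(x_k,\,w_k,\,y-CRx_k),\qquad
\Pi\,(\dot x_k,\beta)=(g,\eta),
\end{equation}
where $g=ARx_k+Bu$. Since $\Lambda$ and $\Pi$ are invertible, this has the form
\eqref{eq:controller}. Take $x^\top Px=z^\top\Pi z$ as the storage function. It is
positive definite because $x\mapsto z$ is invertible.

The first block row of the last equation in \eqref{eq:design} reads
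$R\dot x_k+\beta=g$. With \eqref{eq:split}, this gives
$\dot b=f+g-R\dot x_k=f+\beta$. Hence
\begin{equation}\label{eq:key}
\Pi\dot z=\Pi\,(0,f)+\Pi\,(\dot x_k,\beta)=(f+g,\;Sf+\eta).
\end{equation}
Thus $2x^\top P\dot x=2z^\top\Pi\dot z$ is the sum of the first two terms of
\eqref{eq:Qhat}. As $\hat v=\Lambda v_k$, we obtain $Q=\hat Q\le0$. The cross block
of $P$ is $U=I-SR$, and it is invertible because $\Pi\,(a,-Ra)=(0,Ua)$.

(b) Let $[\,R\ \ V\,]$ be the first $n_p$ rows of $P^{-1}$. Then $R,S\succ0$. For
$z=(a,b)$, consider the state
\begin{equation}\label{eq:test}
x=P^{-1}(a,0)+(b,0)=(Ra+b,\;V^\top a),
\qquad\text{for which}\qquad Px=(a+Sb,\;U^\top b).
\end{equation}
The first expression for $x$ gives
$x^\top Px=a^\top Ra+2a^\top b+b^\top Sb=z^\top\Pi z$, so $\Pi\succeq0$. This value
is zero exactly when $Px=0$, that is, when $U^\top b=0$ and $a=-Sb$. Hence
$\Pi\succ0$ if and only if $\rank U=n_p$.

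Write $\sigma=(a,w_k,\tilde y)$. By \eqref{eq:split}, the controller acts on
$(x_k,w_k,y)=(V^\top a,\,w_k,\,\tilde y+CRa)$, which is a linear function of
$\sigma$. So $\dot x_k$, $v_k$, $u$, and $g$ are linear functions of $\sigma$ too,
and we may define $N$ by
\begin{equation}\label{eq:N}
N\sigma=(\eta,\hat v,u)\triangleq(Sg+U\dot x_k,\;\Lambda v_k,\;u).
\end{equation}
Then
\[
x^\top P\dot x=(a+Sb)^\top(f+g)+b^\top U\dot x_k=a^\top(f+g)+b^\top(Sf+\eta),
\]
and therefore $\hat Q=Q\le0$.
\end{proof}

Part (a) contains the implication $\Leftarrow$ of \eqref{eq:claim}, with no added
hypothesis. The necessity argument of \citet{JAS} does not verify $\Pi\succ0$, and
part (b) identifies what that step requires.

\begin{cor}\label{cor}
The equivalence \eqref{eq:claim} holds if the certificate is required to be
nondegenerate. It also holds if, instead, $Q$ and the matrix in \eqref{eq:lmi} are
both required to be negative definite.
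\end{cor}
\begin{proof}
The first statement is immediate from Theorem~\ref{thm:main}. For the second we use
the customary perturbation. If $Q$ is negative definite, replace $U$ by
$U+\epsilon I$. For all small $\epsilon>0$ this block is invertible, while $P$
stays positive definite and $Q$ negative definite. When $n_k=n_p$ and
$\Pi\succ0$, the maps between $x$ and $z$ in both parts of the proof are
invertible, so $Q$ is negative definite if and only if $\hat Q$ is.
\end{proof}

\begin{rem}
Written out in blocks, \eqref{eq:N} is the substitution of \citet{JAS}, and
\eqref{eq:design} inverts it for $V=I$. The proof thus recovers their
correspondence between controllers and LMI solutions, and not only the existence
statement. In both directions the middle block of $N$ is $\Lambda$ times the middle
block of $\theta$, so their separate well-posedness constraint on this block
carries over unchanged.
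\end{rem}

\subsection{Degenerate Certificates}

The construction \eqref{eq:design} makes sense whenever its last equation is
solvable, even if $\Pi$ is singular. Let $G$ be the matrix of the map
$\sigma\mapsto(g,\eta)$ given by \eqref{eq:signals}, where now
$\sigma=(a,w_k,\tilde y)$ is arbitrary. Since $G$ is linear in $\hat\theta$, the
condition
\begin{equation}\label{eq:coupling}
\begin{bmatrix}\Pi&G\\G^\top&tI\end{bmatrix}\succeq0
\end{equation}
is an LMI in $\hat\theta$ and a scalar $t$. It holds for some $t$ if and only if
$\Pi\succeq0$ and $\ran G\subseteq\ran\Pi$ \citep{Albert}. Indeed, under
\eqref{eq:coupling}, each $z\in\ker\Pi$ makes the quadratic form vanish at $(z,0)$,
which forces $G^\top z=0$. Conversely, if $G=\Pi J$, the matrix equals
$[\,I\ \ J\,]^\top\Pi\,[\,I\ \ J\,]+\diag(0,\,tI-J^\top\Pi J)$, and $t$ can be
taken large. In particular, $\Pi\succ0$ implies \eqref{eq:coupling} for large $t$.

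\begin{thm}\label{thm:exact}
In the setting of Section~\ref{sec:setup}, some controller of order $n_p$ has a
certificate if and only if some feasible $\hat\theta$ satisfies
\eqref{eq:coupling} for some $t$. The condition is also necessary for controllers
of any other order.
\end{thm}

\begin{proof}
For necessity, take $\hat\theta$ from Theorem~\ref{thm:main}(b) and write
\eqref{eq:test} as $x=Yz$. Then $\Pi=Y^\top PY$, so $\ran\Pi=\ran Y^\top$. By
\eqref{eq:test} and \eqref{eq:N},
\[
G\sigma=(g,\;Sg+U\dot x_k)=(PY)^\top(g,\dot x_k)\in\ran\Pi .
\]

For sufficiency, note that $\{0\}\times\R^{n_p}$ meets $\ker\Pi$ only at zero,
because $S\succ0$. Extend it to a complement of $\ker\Pi$, which necessarily has
the form $\mathcal K\times\R^{n_p}$ for a subspace $\mathcal K\subseteq\R^{n_p}$.
The matrix $\Pi$ is positive definite on this complement and maps it bijectively
onto $\ran\Pi\supseteq\ran G$. So \eqref{eq:design} has a unique solution with
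$\dot x_k\in\mathcal K$, and this solution is linear in $(x_k,w_k,y)$. It defines a
controller with state space $\mathcal K$, for which $z^\top\Pi z$ is positive
definite and \eqref{eq:key} again gives $Q=\hat Q\le0$. To reach order $n_p$,
append $n_p-\dim\mathcal K$ decoupled states with $\dot\xi=-\xi$ and add
$|\xi|^2$ to the storage function.
\end{proof}

\section{Examples}\label{sec:examples}

Both examples use the passivity supply rate $s=2d^\top e$. The uncertainty is
disconnected: $v_p=0$, the scalar $w_p$ does not enter the plant, and
$M=\diag(1,-1)$. Thus \eqref{eq:signs} holds and $q=-w_p^2-2d^\top e$. We use the
fact that an affine function of $d$ that is bounded above has zero slope.

\subsection{A Single Integrator}\label{sec:integrator}

This example disproves the implication $\Rightarrow$ of \eqref{eq:claim}. Let
\[
\dot x_p=u+d,\qquad e=y=x_p\in\R .
\]
The controller $\dot x_k=-x_k$, $v_k=0$, $u=-y$ has order one and gives a
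well-posed loop. The pair $P=I$, $\Lambda=I$ certifies it, since
\[
Q=-2x_p^2-2x_k^2-2|w_k|^2-w_p^2 .
\]
On the LMI side, $f=d$, and $\sigma=(a,w_k,b)$ does not involve $d$. So for every
$\hat\theta$, the form $\hat Q$ is affine in $d$ with slope
\[
2a+2Sb-2(Ra+b).
\]
Feasibility forces this to vanish for all $a$ and $b$. Hence $R=S=1$, and $\Pi$ is
singular for \emph{every} feasible $\hat\theta$.

Theorem~\ref{thm:exact} does apply. Take $R=S=1$, $\Lambda=I$, $\hat v=0$, and
$\eta=u=-(a+\tilde y)$. Then $\hat Q=-2(a+b)^2-2|w_k|^2-w_p^2$ and
$G\sigma=(u,u)\in\ran\Pi$. Here $\mathcal K=\{0\}$, and \eqref{eq:design} returns
$u=-y$.

\subsection{A Chain of Two Integrators}

This example shows that \eqref{eq:claim} is not repaired by weakening $\Pi\succ0$
to $\Pi\succeq0$. Let $x_p=(x_1,x_2)$ and
\[
\dot x_1=x_2+u+d_1,\qquad \dot x_2=d_2,\qquad y=x_1,\qquad e=x_p .
\]
Now $\sigma=(a,w_k,b_1)$. Choose $R=S=I$ and $\Lambda=I$, and let $N$ be given by
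$\eta=(0,-a_1-b_1)$, $\hat v=0$, and $u=-a_2$. Then $g=0$ and $f=(b_2,0)+d$, so
$\hat Q=-2|w_k|^2-w_p^2$. This $\hat\theta$ is feasible and has $\Pi\succeq0$.

Yet no controller of any order has a certificate. For any candidate $P$, with first
block row $[\,S\ \ U\,]$, the form $Q$ is affine in $d$ with slope
$2(Sx_p+Ux_k-x_p)$. A certificate must therefore have $S=I$ and $U=0$. When $x_k$,
$\omega$, and $w_k$ vanish, $u=\kappa x_1$ for a constant $\kappa$, and
$Q=2x_1(x_2+\kappa x_1)$. This equals $2$ at $x_p=(1,1-\kappa)$, contradicting
\eqref{eq:Q}.

\section{Conclusion}

We showed that the synthesis LMI of \citet{JAS} is the dissipation inequality for
the storage function $z^\top\Pi z$, where $z$ stacks the controller state and an
estimation error. This gave a short proof of their sufficiency statement, and of
their necessity statement for nondegenerate or strict certificates. Necessity fails
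in general, and replacing $\Pi\succ0$ by \eqref{eq:coupling} restores the
equivalence while keeping the problem convex. How \eqref{eq:coupling} behaves
numerically in projection-based training remains to be studied.

\appendix
\section{Expansion of the LMI}\label{app}

This appendix serves only to compare \eqref{eq:lmi} with the formulas of
\citet{JAS}. Our $A$, $B$, $C$, $M$ are their $A_p$, $B_{pu}$, $C_{py}$,
$M_{\Delta_p}$. Also $B_\omega=[\,B_{pw}\ \ B_{pd}\,]$ and
$D_\omega=[\,D_{pyw}\ \ D_{pyd}\,]$, and $[\,E_x\ \ E_\omega\ \ E_u\,]$ consists of
the $v_p$ and $e$ rows of their plant. Their decision variables other than $R$, $S$,
$\Lambda$ are the blocks of
\[
N=\begin{bmatrix}
N_{A11}&N_B&N_{A12}\\
N_C&\hat D_{kvw}&\hat D_{kvy}\\
N_{A21}&D_{kuw}&N_{A22}
\end{bmatrix},
\qquad\text{so that}\qquad
G=\begin{bmatrix}
AR+BN_{A21}&BD_{kuw}&BN_{A22}\\
N_{A11}&N_B&N_{A12}
\end{bmatrix}.
\]
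Reading off coefficients in \eqref{eq:signals}, with $x_p=Ra+b$, gives
\[
\begin{bmatrix}f+g\\Sf+\eta\\\hat v\\(v_p,e)\end{bmatrix}
=\begin{bmatrix}
AR+BN_{A21}&A+BN_{A22}C&B_\omega+BN_{A22}D_\omega&BD_{kuw}\\
N_{A11}&SA+N_{A12}C&SB_\omega+N_{A12}D_\omega&N_B\\
N_C&\hat D_{kvy}C&\hat D_{kvy}D_\omega&\hat D_{kvw}\\
E_xR+E_uN_{A21}&E_x+E_uN_{A22}C&E_\omega+E_uN_{A22}D_\omega&E_uD_{kuw}
\end{bmatrix}\zeta .
\]
These are the blocks tabulated in their Section~4.2. In their closed-loop notation,
and with $\zeta$ reordered as $(a,b,w_p,w_k,d)$, the first two rows form
$Y^\top P\,[\,AY\ \ B_w\ \ B_d\,]$. The third row is the activation row of
$M_{vw}^\top[\,C_vY\ \ D_{vw}\ \ D_{vd}\,]$. The last row stacks the plant row of
$[\,C_vY\ \ D_{vw}\ \ D_{vd}\,]$ on $[\,C_eY\ \ D_{ew}\ \ D_{ed}\,]$. Hence
\eqref{eq:lmi} agrees with their LMI up to this reordering and a decoupled block
$-I$, which comes from the zero rows of their $L_\Delta$.

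\end{document}
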